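# Polynomial updates and the minimax regret over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canyakmaz, Lin, Piliouras and Varvitsiotis showed that multiplicative weights has regret $2\sqrt{T\ln r}$ over the trace-one slice of a symmetric cone of rank $r$. Strong convexity of the entropy sharpens this to $\sqrt{2T\ln r}$, which is tight for that algorithm. We give a deterministic update, also using one spectral decomposition per round, whose bound is strictly smaller for every $r\ge2$ and every $T$. Together with a new lower bound, it shows that the minimax regret over a simple symmetric cone is $\sqrt{T(2\ln r-\ln\ln r+c_{r,T})}$ with $0<c_{r,T}<1/2$, for all large $r$ and all $T$ large in terms of $r$. The upper bound holds on every hyperbolicity cone of degree $r$. We also prove that, at every horizon, simple symmetric cones of equal rank have exactly the same minimax regret.

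## 1 Introduction

Many learning systems must commit to a decision before its cost is known. Online convex optimization models this as a repeated game. In round $t$ the learner picks $p_t$ from a convex set $\mathcal U$ and then pays a convex loss. Passing to gradients reduces the problem to linear losses $\langle m_t,\cdot\rangle$, and the learner is judged by its *regret*
$$\mathrm{Reg}_T=\max_{u\in\mathcal U}\sum_{t=1}^T\langle m_t,p_t-u\rangle .$$

The two best-known decision sets are the simplex, which gives the experts problem [6], and the set of density matrices. Canyakmaz et al. [5] treat both as trace-one slices of a symmetric cone $\mathcal K$ with identity $e$ and rank $r$. They study the Symmetric-Cone Multiplicative Weights Update
$$p_{t+1}=\frac{\exp(-\eta\sum_{i\le t}m_i)}{\operatorname{tr}\exp(-\eta\sum_{i\le t}m_i)}.\tag{SCMWU}$$
Their main theorem identifies it with entropic Follow-the-Regularized-Leader (FTRL) and mirror descent. It also bounds the regret by $\eta T+\eta^{-1}\ln r$ when $-e\preceq m_t\preceq e$ and $\eta\le1$, which is $2\sqrt{T\ln r}$ after tuning.

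The negative entropy is 1-strongly convex in the trace norm (Baes [2]; Barakat et al. [3]), and this improves the bound to $\sqrt{2T\ln r}$. Renegar's smoothing [20] yields the same bound on hyperbolicity cones. For density matrices, Gong et al. [10] replace $\ln r$ by the relative entropy of the comparator, up to a constant factor. This helps against mixed comparators but not in the worst case. To our knowledge, $\sqrt{2\ln r}$ is the best known coefficient of $\sqrt T$ for general rank, even for density matrices. No tuning of $\eta$ lowers it, already on the simplex with $r$ even [11].

On the simplex one can do better with potentials obtained by running a random walk backwards from the horizon [7, 9, 16, 21]. The analysis applies scalar convexity to each coordinate. The matrix form of that step is the *one-sided Jensen trace inequality*, and it fails for general convex functions. Gong et al. [10] proved it when the function or its second derivative is a positive mixture of exponentials, and conjectured it for even powers.

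**This work: The minimax regret beyond its leading term.** We prove the one-sided Jensen inequality for every convex function with a convex second derivative. This settles the conjecture and admits smoothed truncated powers as potentials. The resulting *Symmetric-Cone Polynomial Weights Update* (SCPWU) replaces $2\ln r$ by
$$\ell(r):=2\ln r-\ln\ln r$$
plus a bounded term. We then construct an adversary showing that, on simple cones, this term cannot be lowered by $1/2$.

We work in the following setting, which reduces to that of [5] when $\mathcal K$ is symmetric.

> **Online optimization over a hyperbolicity cone $\mathcal K$ with direction $e$**
>
> Let $\mathcal U=\{p\in\mathcal K^*:\langle p,e\rangle=1\}$. For $t=1,\dots,T$:
> the learner chooses $p_t\in\mathcal U$, then sees $m_t$ with $-e\preceq_{\mathcal K}m_t\preceq_{\mathcal K}e$ and pays $\langle m_t,p_t\rangle$.

The horizon is known, as it is when $\eta$ is tuned. We write $V_T(\mathcal K)$ for the minimax regret of this game.

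Several ideas are borrowed. Comparing bounded martingales with Gaussians through truncated powers is a method of Eaton and Pinelis; we use it in the form of [18, 19]. Playing a central difference of the potential follows [10, 16]. Transferring matrix inequalities by the Helton–Vinnikov theorem follows Gurvits [12]. Our adversary applies the orthogonal move of Abernethy et al. [1] to many pairs of eigenvalues at once.

**Paper organization.** Section 2 collects background, and Section 3 states the algorithm and the main theorem. Section 4 compares cones of equal rank. Section 5 proves the regret bounds and Section 6 the lower bound. Section 7 evaluates both at small ranks. Scalar estimates are in Appendix A.

## 2 Preliminaries

**Euclidean Jordan algebras and symmetric cones.** We use standard facts from [8]. A symmetric cone is the cone of squares of a Euclidean Jordan algebra, with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. In rank $r$, each element has a spectral decomposition $x=\sum_{i=1}^r\lambda_iq_i$.

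Every symmetric cone is a product of *simple* ones. These are the second-order cones, the positive semidefinite (PSD) cones over the reals, complex numbers and quaternions, and the $3\times3$ octonionic PSD cone. In particular, a simple algebra of rank $r$ contains the real symmetric matrices $\mathrm S^r$ as a subalgebra with the same identity and eigenvalues. We write $\mathrm S^r_+$ for the real PSD cone.

**Hyperbolicity cones.** Let $h$ be a homogeneous polynomial of degree $r$ on a Euclidean space, with $h(e)=1$. It is *hyperbolic* if for every $x$ the roots $\lambda_1(x)\ge\dots\ge\lambda_r(x)$ of $\lambda\mapsto h(\lambda e-x)$ are real. Its hyperbolicity cone $\mathcal K=\{x:\lambda_r(x)\ge0\}$ is closed and convex. We write $x\preceq y$ for $y-x\in\mathcal K$, and $\mathcal K^*$ for the dual cone.

A symmetric cone of rank $r$ is the hyperbolicity cone of its determinant, and $\mathcal U$ is then its trace-one slice. In general $\max_{u\in\mathcal U}\langle u,x\rangle=\lambda_1(x)$. Thus, with $g_t=-m_t$ and $x_t=g_1+\dots+g_t$,
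$$\mathrm{Reg}_T=\lambda_1(x_T)-\sum_{t=1}^T\langle p_t,g_t\rangle.\tag{1}$$

**Lemma 2.1** (Helton–Vinnikov [14]; Lewis–Parrilo–Ramana [15]). *For all $x,g$ there are $A,B\in\mathrm S^r$ such that*
$$h(\lambda e+ax+bg)=\det(\lambda I+aA+bB)\qquad\text{for all real }\lambda,a,b.$$

We call $(A,B)$ a *model* of $(x,g)$. The elements $\lambda e+ax+bg$ and $\lambda I+aA+bB$ have the same eigenvalues.

For $\varphi:\mathbb R\to\mathbb R$, put $\operatorname{tr}\varphi(x)=\sum_i\varphi(\lambda_i(x))$. Given $x$, choose a polynomial $F$ with $F'=\varphi$ at the eigenvalues of $x$. By Newton's identities $y\mapsto\operatorname{tr}F(y)$ is a polynomial, and we let $\varphi[x]$ be its gradient at $x$. Differentiating $\operatorname{tr}F(x+bg)=\operatorname{tr}F(A+bB)$ at $b=0$ gives
$$\langle\varphi[x],g\rangle=\operatorname{tr}(\varphi(A)B)\qquad\text{for every model }(A,B)\text{ of }(x,g).\tag{2}$$
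So $\varphi[x]$ does not depend on $F$. It satisfies $\langle\varphi[x],e\rangle=\operatorname{tr}\varphi(x)$, and it lies in $\mathcal K^*$ when $\varphi\ge0$. In a Jordan algebra it is the Löwner extension $\sum_i\varphi(\lambda_i)q_i$.

**Gaussian tails.** Let $Z$ be standard normal, $Q(u)=\Pr(Z>u)$ and $M_k(u)=\mathbb E(Z-u)_+^k$. For $r\ge2$ and $\alpha\in\{1,3,5\}$, define
$$\rho_\alpha(r)=\min_{b\in\mathbb R}\Big\{b+\big(rM_\alpha(b)\big)^{1/\alpha}\Big\}.\tag{3}$$
The objective is positive and tends to $+\infty$ as $b\to\pm\infty$, so the minimum exists. These are the quantile bounds of Pinelis [19]. Lemma A.1 shows that $\rho_\alpha(r)<\sqrt{2\ln r}$ for every $r\ge2$, and that as $r\to\infty$,
$$\rho_3(r)^2\le\ell(r)+6-\ln(81\pi)+o(1),\qquad \rho_5(r)^2\le\ell(r)+0.95+o(1).\tag{4}$$

**An explicit example: The second-order cone.** Here $r=2$, and the element $(v,s)$ has eigenvalues $s\pm\|v\|_2$. Adding a multiple of $e$ to a loss leaves the regret unchanged, so the game is online linear optimization over the unit ball. Its minimax regret is $\sqrt T$ when the ball has dimension at least three [1].

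## 3 Online symmetric-cone optimization with polynomial weights

For $f:\mathbb R\to\mathbb R$, write
$$\bar f(y)=\frac{f(y+1)+f(y-1)}2,\qquad Df(y)=\frac{f(y+1)-f(y-1)}2 .$$
Fix $\alpha\in\{3,5\}$ and let $b$ attain the minimum in (3). Set
$$c=(rM_\alpha(b))^{1/\alpha},\qquad \kappa=\frac1{\alpha(c\sqrt T)^{\alpha-1}},\qquad f_s(y)=\kappa\,\mathbb E(y+\sqrt s\,Z)_+^\alpha\quad(0\le s\le T).$$

> **Symmetric-Cone Polynomial Weights Update:**
> $$p_{t+1}=Df_{T-t-1}\Big[-\sum_{i=1}^tm_i-\theta_te\Big],\qquad 0\le t<T,\tag{SCPWU}$$
> where $\theta_t\in\mathbb R$ is chosen so that $\langle p_{t+1},e\rangle=1$.

Each $Df_s$ is continuous and nondecreasing, with limits $0$ and $+\infty$. Hence $\theta_t$ exists and $p_{t+1}\in\mathcal U$.

**Main theorem:** *Let $\mathcal K$ be a symmetric cone of rank $r\ge2$, or any hyperbolicity cone of degree $r\ge 2$.*

*(i) For every $T$, we have $V_T(\mathcal K)\le V_T(\mathrm S^r_+)$. Equality holds if $\mathcal K$ is a simple symmetric cone.*

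*(ii) For every $T$ and all losses $-e\preceq m_t\preceq e$, SCPWU satisfies*
$$\mathrm{Reg}_T\le\rho_5(r)\sqrt T<\sqrt{2T\ln r}\qquad\text{if }\alpha=5,$$
$$\mathrm{Reg}_T\le\rho_3(r)\sqrt T+O(\ln r\cdot\ln 2T)\qquad\text{if }\alpha=3.$$

*(iii) If $\mathcal K$ is a simple symmetric cone and $\gamma$ is Euler's constant, then as $r\to\infty$,*
$$\ell(r)+2\gamma-\ln\pi-o(1)\le\liminf_{T\to\infty}\frac{V_T(\mathcal K)^2}T\le\limsup_{T\to\infty}\frac{V_T(\mathcal K)^2}T\le\ell(r)+6-\ln(81\pi)+o(1).$$

The two constants are $2\gamma-\ln\pi=0.0097\ldots$ and $6-\ln(81\pi)=0.4608\ldots$. Part (i) is contained in Theorem 4.1, and part (ii) is Theorem 5.1 with Lemma A.1. In part (iii), the upper bound follows from (ii) and (4), and the lower bound is Theorem 6.1. Section 6 also shows that $\ell(r)$ is correct up to $O(1)$ on every symmetric cone.

## 4 Equivalence of cones of the same rank

We first show that the minimax regret of a symmetric cone depends only on the ranks of its simple factors.

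**Theorem 4.1.** *Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_l$, where $\mathcal K_k$ is a hyperbolicity cone of degree $r_k$. Then for every $T$,*
$$V_T(\mathcal K)\le V_T(\mathrm S_+^{r_1}\times\dots\times\mathrm S_+^{r_l}).$$
*Equality holds if every $\mathcal K_k$ is a simple symmetric cone.*

*Proof.* View the matrix game as played on block-diagonal matrices. By (1) and backward induction, its value is $W_T(0)$, where $W_0=\lambda_1$ and
$$W_{s+1}(X)=\min_{P\succeq0,\ \operatorname{tr}P=1}\ \max_{-I\preceq G\preceq I}\big\{W_s(X+G)-\operatorname{tr}(PG)\big\}.\tag{5}$$
If $W_s$ is convex, the inner maximum is jointly convex in $(X,P)$, so $W_{s+1}$ is convex. Each $W_s$ is also invariant under conjugation by $O(r_1)\times\dots\times O(r_l)$. It therefore depends only on the eigenvalues of the blocks. We use the same function of the eigenvalues to define $W_s(x)$ for $x=(x^1,\dots,x^l)$ in the ambient space of $\mathcal K$.

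Fix $x$, and take $X$ with the same eigenvalues in each block. The minimizers in (5) form a compact convex set invariant under the stabilizer of $X$. Averaging over the stabilizer gives a minimizer that is scalar on each eigenspace of each block. It has the form $\bigoplus_k\varphi_k(X^k)$, with $\varphi_k\ge0$ and $\sum_k\operatorname{tr}\varphi_k(X^k)=1$. By invariance, the same functions give a minimizer at every conjugate of $X$.

Let $p=(\varphi_1[x^1],\dots,\varphi_l[x^l])\in\mathcal U$. Given $-e\preceq g\preceq e$, take a model of each pair $(x^k,g^k)$ and assemble these into block-diagonal matrices $A,B$. Then $A$ is conjugate to $X$ and $-I\preceq B\preceq I$. By (2),
$$W_s(x+g)-\langle p,g\rangle=W_s(A+B)-\sum_k\operatorname{tr}(\varphi_k(A^k)B^k)\le W_{s+1}(x).$$
In round $t$, play this $p$ for $x=x_{t-1}$ and $s=T-t$. Summing over $t$ and using (1) gives $\mathrm{Reg}_T\le W_T(0)$.

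For equality, let the adversary choose its losses in the subalgebra $\bigoplus_k\mathrm S^{r_k}$. Any $p\in\mathcal U$ acts on this subalgebra as a block-diagonal density matrix, and eigenvalues are preserved. So an algorithm for $\mathcal K$ gives one for the matrix game with the same regret. ∎

## 5 SCPWU has near-minimax regret

**Theorem 5.1.** *Let $\mathcal K$ be a hyperbolicity cone of degree $r\ge2$, and let $-e\preceq m_t\preceq e$ for all $t$. With $\alpha=5$, SCPWU satisfies $\mathrm{Reg}_T\le\rho_5(r)\sqrt T$. With $\alpha=3$, it satisfies*
$$\mathrm{Reg}_T\le\rho_3(r)\sqrt T+2\big(\sqrt{2\ln r}+2\big)^2(2+\ln T).$$

Two remarks precede the proof. First, SCPWU is an instance of FTRL. Let $F_s$ be an antiderivative of $Df_s$, with $s=T-t-1$. The function $\operatorname{tr}F_s$ is convex by Lemma 2.1, and $p_{t+1}$ is its gradient at $x_t-\theta_te$. So $p_{t+1}$ minimizes $\langle\sum_{i\le t}m_i,p\rangle+(\operatorname{tr}F_s)^*(p)$ over $\mathcal U$, where $*$ denotes the Fenchel conjugate. Replacing $f_s$ by $\exp(\eta y)$ recovers SCMWU.

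Second, on a symmetric cone a round costs one spectral decomposition and the solution of one monotone scalar equation.

The proof rests on two lemmas. The first is the trace inequality.

**Lemma 5.2.** *Let $f\in C^2(\mathbb R)$, with $f$ and $f''$ both convex. For all $x$ and all $-e\preceq g\preceq e$,*
$$\operatorname{tr}f(x+g)\le\operatorname{tr}\bar f(x)+\langle Df[x],g\rangle .$$

*Proof.* By Lemma 2.1 and (2), it suffices to show that
$$\operatorname{tr}f(A+B)\le\operatorname{tr}\Big(\tfrac{I+B}2f(A+I)\Big)+\operatorname{tr}\Big(\tfrac{I-B}2f(A-I)\Big)\tag{6}$$
for Hermitian $A,B$ with $-I\preceq B\preceq I$. The left side is convex in $B$ and the right side is affine. We may thus assume that $B$ is an extreme point, so $B=2P-I$ for an orthogonal projection $P$.

Put $Y(u,v)=A+uP+v(I-P)$ and $\psi(u,v)=\operatorname{tr}f(Y(u,v))$. Then $\partial_u\psi=\operatorname{tr}(Pf'(Y))$. Work in an eigenbasis of $Y$, with eigenvalues $y_i$. Let
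$$d_{ij}=\int_0^1f''(wy_i+(1-w)y_j)\,dw$$
be the divided differences of $f'$. The Daleckii–Krein formula [4, Theorem V.3.3] says that the derivative of $Y\mapsto f'(Y)$ in a direction $H$ has entries $d_{ij}H_{ij}$. Since $P_{ii}=\sum_j|P_{ij}|^2$,
$$\partial_v\partial_u\psi=\sum_if''(y_i)P_{ii}-\sum_{i,j}d_{ij}|P_{ij}|^2=\sum_{i,j}|P_{ij}|^2\Big(\frac{f''(y_i)+f''(y_j)}2-d_{ij}\Big).$$
Every term is nonnegative because $f''$ is convex. Hence
$$\partial_u\psi(w,-1)\le\partial_u\psi(w,w)=\operatorname{tr}\big(Pf'(A+wI)\big)\qquad\text{for }w\ge-1.$$
Integrating over $w\in[-1,1]$ gives
$$\operatorname{tr}f(A+B)-\operatorname{tr}f(A-I)\le\operatorname{tr}\big(P(f(A+I)-f(A-I))\big),$$
which is (6). ∎

For $f(y)=y^{2k}$, inequality (6) is the conjecture of [10].

The second lemma reduces a round of the game to a scalar inequality. For $\mu\in[-1,1]$, let $\xi_\mu$ take the values $\pm1-\mu$ with probabilities $(1\pm\mu)/2$. It has mean zero and variance at most one. Define
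$$\Gamma f(y)=\max_{|\mu|\le1}\mathbb Ef(y+\xi_\mu),\qquad U_f(x)=\inf_{\theta\in\mathbb R}\{\theta+\operatorname{tr}f(x-\theta e)\}.$$

**Lemma 5.3.** *Let $f$ be as in Lemma 5.2, and suppose that $p=Df[x-\theta_*e]$ satisfies $\langle p,e\rangle=1$. Then for all $-e\preceq g\preceq e$ and all $\theta\in\mathbb R$,*
$$U_f(x+g)-\langle p,g\rangle\le\theta+\operatorname{tr}(\Gamma f)(x-\theta e).$$

*Proof.* Put $\mu=\theta_*-\theta$ and $y_i=\lambda_i(x)-\theta$. Then
$$\begin{aligned}
U_f(x+g)-\langle p,g\rangle&\overset{S1}\le\theta_*+\operatorname{tr}\bar f(x-\theta_*e)\\
&\overset{S2}=\theta+\sum_i\big(\bar f(y_i-\mu)+\mu Df(y_i-\mu)\big)\\
&\overset{S3}\le\theta+\sum_i\Gamma f(y_i).
\end{aligned}$$

**S1:** Evaluate the infimum at $\theta_*$ and apply Lemma 5.2 to $x-\theta_*e$.

**S2:** The normalization of $p$ says that $\sum_iDf(y_i-\mu)=1$.

**S3:** The $i$th summand is the value at $y_i$ of the secant of $f$ through the points $y_i-\mu\pm1$. If $|\mu|\le1$, it equals $\mathbb Ef(y_i+\xi_\mu)$. Otherwise $y_i$ lies outside the interval between these points, and convexity bounds the summand by $f(y_i)=\mathbb Ef(y_i+\xi_1)$. ∎

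**Proof of Theorem 5.1.** Since $\alpha\ge3$, each $f_s$ satisfies the hypotheses of Lemma 5.2. Write $U_s=U_{f_s}$. We will find numbers $\varepsilon_s$ such that, in round $t=T-s$,
$$U_s(x_t)-\langle p_t,g_t\rangle\le U_{s+1}(x_{t-1})+\varepsilon_s.\tag{7}$$
At the two ends of the game,
$$\lambda_1(x_T)-U_0(x_T)\le\sup_y(y-\kappa y_+^\alpha)=\Big(1-\frac1\alpha\Big)c\sqrt T,$$
$$U_T(0)\le b\sqrt T+\kappa T^{\alpha/2}rM_\alpha(b)=b\sqrt T+\frac c\alpha\sqrt T .$$
Since $b+c=\rho_\alpha(r)$, summing (7) and using (1) gives
$$\mathrm{Reg}_T\le\rho_\alpha(r)\sqrt T+\sum_{s=0}^{T-1}\varepsilon_s .$$

*The case $\alpha=5$.* Apply Lemma A.2(a) at $y+\sqrt sZ'$, where $Z'$ is an independent standard normal, and average over $Z'$. This gives $\Gamma f_s\le f_{s+1}$. By Lemma 5.3, (7) holds with $\varepsilon_s=0$.

*The case $\alpha=3$.* Averaging Lemma A.2(b) in the same way gives
$$\Gamma f_s(y)\le f_{s+1}(y)+2\kappa\,Q\big(-y/\sqrt{s+1}\big).$$
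Apply Lemma 5.3 with the $\theta$ that attains $U_{s+1}(x_{t-1})$, and put $u_i=(\theta-\lambda_i(x_{t-1}))/\sqrt{s+1}$. The error in (7) is at most $2\kappa\sum_iQ(u_i)$. Optimality of $\theta$ says that
$$3\kappa(s+1)\sum_iM_2(u_i)=1.\tag{8}$$

Let $L=\sqrt{2\ln r}$ and $\Lambda=3(L+2)^2$. We claim that
$$Q(u)\le\Lambda M_2(u)\quad\text{for }u\le L,\qquad Q(u)<1/r\quad\text{for }u>L.\tag{9}$$
The second bound follows from $Q(u)\le\exp(-u^2/2)$ for $u\ge0$. For the first, recall that the hazard rate $-Q'(v)/Q(v)$ is increasing and is at most $v+1$ for $v\ge0$. With $\delta=1/(L+2)$, it is therefore at most $1/\delta$ on $[u,u+\delta]$. Hence $M_2(u)\ge\delta^2Q(u+\delta)\ge\delta^2Q(u)/3$.

By (8) and (9), we may take
$$\varepsilon_s=2\kappa+\frac{2\Lambda}{3(s+1)}.$$

It remains to bound $\kappa=1/(3c^2T)$. Optimality of $b$ in (3) gives $rM_2(b)=c^2$. Hölder's inequality $M_2\le M_3^{2/3}Q^{1/3}$ then gives $rQ(b)\ge1$. By (9), $b\le L$ and
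$$1\le rQ(b)\le\Lambda\, rM_2(b)=\Lambda c^2 .$$
Thus $\kappa T\le\Lambda/3$, and $\sum_s\varepsilon_s\le\frac23\Lambda(2+\ln T)$, as required. ∎

## 6 Online optimization over simple cones vs online optimization over the simplex

On a simple cone, the adversary can push two eigenvalues apart at no expected gain to the learner. We look for a spectrum that such moves expand without changing its shape. For $a>0$, define
$$y_0=\sigma_1=a,\qquad y_j=y_{j-1}-\frac2{\sigma_j},\qquad\sigma_{j+1}=\sigma_j+2y_j,\tag{10}$$
and stop at the first index $n=n(a)$ with $y_n\le0$. Up to that index $a\le\sigma_j\le(2j-1)a$, so $n$ is finite. A closely related recursion appears in the many-interacting-worlds model of the harmonic oscillator [13, 17].

**Theorem 6.1.** *Let $\mathcal K$ be a simple symmetric cone of rank $r$. If $r\ge4n(a)$, then for every $T$,*
$$V_T(\mathcal K)\ge a\sqrt T-2n(a)\,a^2 .$$
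*Consequently, $\liminf_{T\to\infty}V_T(\mathcal K)^2/T\ge\ell(r)+2\gamma-\ln\pi-o(1)$ as $r\to\infty$.*

*Proof.* By Theorem 4.1 we may take $\mathcal K=\mathrm S^r_+$. With $W_s$ as in (5), put $w_s(v)=W_s(\operatorname{diag}v)$. This function is convex and symmetric. Replacing two coordinates by their average therefore does not increase it.

Reset $y_n$ to $0$, so that $0<y_{j-1}-y_j\le2/\sigma_j$ for $1\le j\le n$. Let $v\in\mathbb R^r$ consist of the $2n$ pairs
$$(y_{j-1},\,y_j)\quad\text{and}\quad(-y_j,\,-y_{j-1}),\qquad1\le j\le n,$$
followed by $r-4n$ zeros. Put $\sigma=\sigma_n=\max_{j\le n}\sigma_j$ and $\tau_t=\sqrt{t+\sigma^2}-\sigma$. We claim that
$$w_{s+1}(\tau_tv)\ge w_s(\tau_{t+1}v)\qquad\text{for all }s,t\ge0.\tag{11}$$

Let $X=\operatorname{diag}(\tau_tv)$ and $\Delta=\tau_{t+1}-\tau_t$. Define $G$ to be zero except for a block $\begin{pmatrix}0&\beta_j\\ \beta_j&0\end{pmatrix}$ on each of the two pairs with index $j$, where
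$$\beta_j^2=(\Delta\sigma_j)^2+\Delta\sigma_j\,\tau_t(y_{j-1}-y_j).$$
With $R=\tau_t+\sigma\ge\sigma$ we have $\Delta\le1/(2R)$. Hence
$$\beta_j^2\le\Delta^2\sigma^2+2\Delta\tau_t\le\frac{\sigma^2}{4R^2}+1-\frac\sigma R\le1,$$
and $-I\preceq G\preceq I$.

In both $X+G$ and $X-G$, the larger eigenvalue of a pair with index $j$ rises by exactly $\Delta\sigma_j$, and the smaller one falls by the same amount. Let $v'$ be this common spectrum. Averaging over the choices $\pm G$ in (5) cancels the learner's term, so $w_{s+1}(\tau_tv)\ge w_s(v')$.

Now compare $v'$ with $\tau_{t+1}v$.

- The coordinate $\tau_ta$ has moved to $\tau_ta+\Delta\sigma_1=\tau_{t+1}a$.
- For $1\le j<n$, the two copies of $\tau_ty_j$ have moved to $\tau_ty_j-\Delta\sigma_j$ and $\tau_ty_j+\Delta\sigma_{j+1}$. By (10), their average is $\tau_{t+1}y_j$.
- The negative coordinates behave symmetrically.
- The two paired zeros have moved to $\pm\Delta\sigma_n$, with average zero.

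So $\tau_{t+1}v$ arises from $v'$ by averaging pairs of coordinates, which proves (11). Iterating from $\tau_0=0$ gives
$$V_T=w_T(0)\ge w_0(\tau_Tv)=a\tau_T\ge a(\sqrt T-\sigma).$$
Since $\sigma\le2na$, the first claim follows.

For the second, fix $\omega<2\gamma-\ln\pi$ and take $a^2=\ell(r)+\omega$. Lemma A.3 gives
$$4n(a)\le(1+o(1))\sqrt\pi\,\exp(\omega/2-\gamma)\,r,$$
which is at most $r$ for large $r$. ∎

We now compare this with the simplex, where bounds come from standard arguments [6, 16, 21].

For a lower bound, take any symmetric cone and let the adversary put independent random signs on a fixed Jordan frame. The central limit theorem and the classical expansion of the expected maximum of independent standard normals $Z_i$ give
$$\liminf_{T\to\infty}\frac{V_T(\mathcal K)^2}T\ge\Big(\mathbb E\max_{i\le r}Z_i\Big)^2=\ell(r)+2\gamma-\ln(4\pi)+o(1).$$
Thus $\ell(r)$ is correct up to $O(1)$ on every symmetric cone.

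For an upper bound on $\mathbb R^r_+$, note that Lemmas 5.2 and 5.3 hold there for every convex $f$. We may therefore take $\alpha=1$ and $\kappa=1$; the normalizer exists because $Df_s$ runs from $0$ to $1$ and $r\ge2$. For $s\ge1$ we have $\|f_s'''\|_\infty=O(1/s)$, so Taylor's formula gives $\Gamma f_s\le f_{s+1}+O(1/s)$. Also $\Gamma f_0\le f_1+1$. The proof of Theorem 5.1 then gives regret at most $\rho_1(r)\sqrt T+O(r\ln 2T)$. By Lemma A.1,
$$\limsup_{T\to\infty}\frac{V_T(\mathbb R^r_+)^2}T\le\ell(r)+2-\ln(4\pi)+o(1),\qquad 2-\ln(4\pi)=-0.531\ldots$$

The simplex and the simple cones therefore agree in the first two terms and differ in the third. For fixed $k$ we have $\ell(kr)=\ell(r)+2\ln k+o(1)$. So for large $r$ and $T\to\infty$, a simple cone of rank $r$ is harder than $1.3r$ experts and easier than $2.6r$ experts.

## 7 Numerical evaluation

The bounds are also close at small ranks. The table lists coefficients of $\sqrt T$, as $T\to\infty$, for a simple cone of rank $r$.

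| $r$ | $2\sqrt{\ln r}$ [5] | $\sqrt{2\ln r}$ [2, 3] | SCPWU, $\alpha=3$ | lower bound |
|---|---|---|---|---|
| 2 | 1.67 | 1.18 | 1.01 | 1 |
| 4 | 2.35 | 1.67 | 1.47 | 1.41 |
| 8 | 2.88 | 2.04 | 1.83 | 1.77 |

The fourth column evaluates the objective in (3) at $b=-1.2,\,-0.3,\,0.4$ and rounds up. In the last column, the first entry is the exact value from [1], combined with Theorem 4.1. The other two follow from Theorem 6.1, since $n(1.41)=1$ and $n(1.77)=2$.

## 8 Concluding remarks

Polynomial weights improve the general regret bound of multiplicative weights at every rank and horizon, and they apply to all hyperbolicity cones. On simple symmetric cones of large rank, they determine the long-horizon value of $V_T^2/T$ to within $1/2$.

We have not determined the exact constant in part (iii), nor shown that the limits exist. The lower bound of Theorem 6.1 reaches this precision only when $T$ exceeds $r^2$ by logarithmic factors, whereas the upper bound needs only $T\ge\ln^4r$. We leave open whether simple cones separate from the simplex at such short horizons.

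## References

[1] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.

[2] M. Baes. *Spectral functions and smoothing techniques on Jordan algebras.* PhD thesis, Université catholique de Louvain, 2006.

[3] A. Barakat, W. Lin, J. Lazarsfeld, A. Varvitsiotis. Optimistic online learning in symmetric cone games. arXiv:2504.03592.

[4] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[5] I. Canyakmaz, W. Lin, G. Piliouras, A. Varvitsiotis. Multiplicative updates for online convex optimization over symmetric cones. arXiv:2307.03136.

[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[7] N. Cesa-Bianchi, Y. Freund, D. Helmbold, M. Warmuth. On-line prediction and conversion strategies. *Machine Learning* 25, 1996.

[8] J. Faraut, A. Korányi. *Analysis on Symmetric Cones.* Clarendon Press, 1994.

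[9] Y. Freund. Optimal online learning using potential functions. arXiv:2106.10717.

[10] W. Gong, T. Li, X. Wang, Z. Zhang. Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911.

[11] N. Gravin, Y. Peres, B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. ICALP, 2017.

[12] L. Gurvits. Combinatorics hidden in hyperbolic polynomials and related topics. arXiv:math/0402088.

[13] M. Hall, D.-A. Deckert, H. Wiseman. Quantum phenomena modeled by interactions between many classical worlds. *Phys. Rev. X* 4, 2014.

[14] J. W. Helton, V. Vinnikov. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.* 60, 2007.

[15] A. Lewis, P. Parrilo, M. Ramana. The Lax conjecture is true. *Proc. Amer. Math. Soc.* 133, 2005.

[16] H. Luo, R. Schapire. A drifting-games analysis for online learning and applications to boosting. NeurIPS, 2014.

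[17] I. McKeague, B. Levin. Convergence of empirical distributions in an interpretation of quantum mechanics. *Ann. Appl. Probab.* 26, 2016.

[18] I. Pinelis. On normal domination of (super)martingales. *Electron. J. Probab.* 11, 2006.

[19] I. Pinelis. An optimal three-way stable and monotonic spectrum of bounds on quantiles. *Risks* 2, 2014.

[20] J. Renegar. Accelerated first-order methods for hyperbolic programming. *Math. Program.* 173, 2019.

[21] Z. Wang, R. Kohn. A new approach to drifting games, based on asymptotically optimal potentials. arXiv:2207.11405.

## A Additional technical results

The first lemma is in substance due to Pinelis [18, 19]. Its proof is short, so we give it.

**Lemma A.1.** *Let $r\ge2$, $\alpha\in\{1,3,5\}$ and $C_\alpha=\alpha!\exp(\alpha)/\alpha^\alpha$. Then*
$$\rho_\alpha(r)<\sqrt{2\ln r}\qquad\text{and}\qquad\rho_\alpha(r)\le Q^{-1}\big(1/(C_\alpha r)\big).$$
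*In particular, $\rho_\alpha(r)^2\le\ell(r)+2\ln C_\alpha-\ln(4\pi)+o(1)$.*

*Proof.* Put $L=\sqrt{2\ln r}$ and $b=L-\alpha/L$. The inequality $y_+^\alpha\le(\alpha/L)^\alpha\exp(Ly-\alpha)$ is strict except at one point. Taking $y=Z-b$ and averaging gives $rM_\alpha(b)<(\alpha/L)^\alpha$. This proves the first bound.

Next let $z=Q^{-1}(1/(C_\alpha r))$ and $H=-Q'(z)/Q(z)$. Log-concavity gives $Q(v)\le Q(z)\exp(-H(v-z))$ for all $v$. With $b=z-\alpha/H$,
$$rM_\alpha(b)=r\int_b^\infty\alpha(v-b)^{\alpha-1}Q(v)\,dv\le\frac{rQ(z)\exp(\alpha)\,\alpha!}{H^\alpha}=\Big(\frac\alpha H\Big)^\alpha .$$
Hence $\rho_\alpha(r)\le z$. The last claim follows from the expansion $Q^{-1}(1/N)^2=\ell(N)-\ln(4\pi)+o(1)$. ∎

**Lemma A.2.** *For all $y\in\mathbb R$ and $|\mu|\le1$:*

*(a) $\mathbb E(y+\xi_\mu)_+^5\le\mathbb E(y+Z)_+^5$.*

*(b) $\mathbb E(y+\xi_\mu)_+^3\le\mathbb E(y+Z)_+^3+2Q(-y)$.*

*Proof.* Part (a) is the one-step case of the following theorem of Pinelis [18]. Let $(S_i)$ be a supermartingale with $S_0\le0$, whose $i$th increment lies in a predictable interval of length at most $2s_i$, for constants $s_i>0$. Then $\mathbb E(y+S_n)_+^5\le\mathbb E(y+sZ)_+^5$ for all real $y$, where $s^2=\sum_{i\le n}s_i^2$.

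For (b), put $q=(1+\mu)/2$. Then $\xi=\xi_\mu$ equals $2-2q$ with probability $q$, and equals $-2q$ otherwise.

Suppose first that $y\le0$. Maximizing over $q$ gives
$$\mathbb E(y+\xi)_+^3=q(2+y-2q)_+^3\le\tfrac{27}{32}(1+y/2)_+^4 .$$
This vanishes for $y\le-2$ and is at most $\exp(2y)$ on $[-2,0]$. The inequality $\exp(2y)\le2Q(-y)$ holds at $y=-2$ and at $y=0$. By log-concavity of $Q$, it holds in between.

Now suppose that $y\ge0$. Then $(y+\xi)_+^3\le y^3+3y^2\xi+3y\xi^2+\xi_+^3$. The case $y=0$ above gives $\mathbb E\xi_+^3\le1$. Therefore
$$\mathbb E(y+\xi)_+^3\le y^3+3y+1=\mathbb E(y+Z)^3+1\le\mathbb E(y+Z)_+^3+2Q(-y).\qquad∎$$

**Lemma A.3.** *As $a\to\infty$, the stopping index of (10) satisfies*
$$4n(a)\le(1+o(1))\sqrt{\pi/2}\;a\exp(a^2/2-\gamma).$$

*Proof.* For $1\le j<n$, let $q_j=\sigma_{j+1}/\sigma_j>1$. By (10), $y_0y_1=a^2-2$ and
$$y_{j-1}y_j-y_jy_{j+1}=2y_j\Big(\frac1{\sigma_j}+\frac1{\sigma_{j+1}}\Big)=q_j-\frac1{q_j}.$$
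Write $q-1/q=2\ln q+\chi(q)$, where $\chi(q)\ge0$ for $q\ge1$. Summing gives
$$\sigma_j=a\exp\Big(\tfrac12\Big(a^2-2-\sum_{i<j}\chi(q_i)-y_{j-1}y_j\Big)\Big).\tag{12}$$

As $a\to\infty$ with $i$ fixed, $y_i/a\to1$ and $\sigma_i/a\to2i-1$. Hence $q_i\to(2i+1)/(2i-1)$. Moreover,
$$2+\sum_{i\ge1}\chi\Big(\frac{2i+1}{2i-1}\Big)=\lim_{j\to\infty}\Big(\sum_{i=1}^j\frac4{2i-1}-2\ln(2j-1)\Big)=2\gamma+2\ln2 .$$
Fix $\varepsilon>0$. By (12) there is a $k$ such that, for all large $a$ and all $k<j<n$,
$$\sigma_j\le S\exp(-y_{j-1}y_j/2),\qquad S=\tfrac12a\exp(a^2/2-\gamma+\varepsilon).$$

For such $j$ we have $y_j>0$ and $y_{j-1}-y_j\le2/a$. Thus $y_{j-1}y_j\ge(y-2/a)_+^2$ for every $y\in[y_j,y_{j-1}]$. Since $\sigma_j(y_{j-1}-y_j)=2$,
$$n-1-k=\frac12\sum_{k<j<n}\sigma_j(y_{j-1}-y_j)\le\frac S2\int_0^\infty\exp\Big(-\tfrac12(y-2/a)_+^2\Big)\,dy=\frac S2\Big(\sqrt{\frac\pi2}+\frac2a\Big).$$
Letting $a\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
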